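# Latent Correlation with Unobserved Thresholds: A Central Limit Theorem for Sparse Binary Data and Selected Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests of association in binary data generated by randomly thresholding a latent vector. The LAMB method of Bodwin, Chakraborty, Zhang and Nobel (2017) rests on a central limit theorem that requires the thresholds to be observed and the tested set of variables to be fixed in advance. Under their exponential model for the thresholds, and given a small group of independent anchor variables with typical parameters, we remove both requirements. We construct a statistic from the binary data alone and prove that it is asymptotically standard normal under the null hypothesis. The tested set may have any size and any internal dependence, and it may be selected from the same samples. The data may be too sparse for any threshold to be estimated consistently. When the expected number of ones among the anchors diverges, however slowly, and the anchors outnumber $\log\log n$ by a diverging factor, the pairwise statistic is asymptotically equivalent to the one computed from the true thresholds. Lower bounds show that both conditions are essentially necessary.

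**Keywords:** correlation mining, binary observations, incidental parameters, selected hypotheses, random subset sums

## 1 Introduction

Binary variables often appear associated only because samples differ in their overall activity. In market basket data, two unrelated items tend to occur together in the baskets of heavy buyers. Bodwin et al. (2017) model this effect with random thresholds, and measure the remaining association by *latent correlation*. Their procedure, LAMB, repeatedly tests whether a variable $j$ is latently correlated with a set $A$.

These tests are justified by their Theorem 1, a central limit theorem for a self-normalized sum $T_n$. The theorem has three limitations. First, $T_n$ involves the thresholds, which are not observed, and no limit law is given when estimates replace them. Second, $A$ is deterministic, although mining procedures choose it from the data. Third, its moment condition restricts the average latent correlation within $A$, and it fails for the exponentially distributed buyer effects of their simulation study.

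This paper addresses all three limitations in the model $\theta_k=1-e^{-\tau\alpha_k}$ that Bodwin et al. use for estimation. The parameters $\alpha_k$ and the law of $\tau$ are unknown. The $\alpha_k$ share a common order $\rho$, which may tend to zero. We assume access to $N$ *anchors*, variables whose latent values are independent of one another and of the variables under study. The following results hold for typical anchor parameters.

- **Validity (Theorem 1).** A statistic $\widetilde T_n$ that uses only the binary data is asymptotically standard normal. It suffices that $N$ be a large multiple of $\log\log n$ and that $n\rho^2/\log\log n\to\infty$. No condition is placed on the dependence within $A$ or on the basket size $N\rho$. The set $A$ may be chosen by any rule that does not inspect variable $j$ or its anchors.
- **Equivalence (Theorem 2).** For deterministic $A$ and somewhat larger $N$, $\widetilde T_n$ reproduces $T_n$. For a pair of variables, the requirements on $N$ are $N\rho\to\infty$ and $N/\log\log n\to\infty$.
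- **Necessity (Theorem 3).** With $d$ variables in all, no statistic reproduces $T_n$ if $d\rho$ is bounded or if $d\le\log\log n$.

Some structure on the thresholds is unavoidable, since thresholds near $0$ and $1$ can approximate any binary distribution using independent latent variables. For arbitrary observed thresholds, Proposition 1 also weakens the original moment condition.

### 1.1 Related Work

The statistic $T_n$ is a normalized sum of residual products, like the generalised covariance measure of Shah and Peters (2020). Their theory allows estimated conditional means when the product of the two mean squared errors is $o(1/n)$. For dense data and thresholds estimated from $N$ variables, this asks for $N\gg\sqrt n$. We use their observation that the bias is a product of two errors. To accommodate selection we condition on the other columns, as in Candès et al. (2018).

**Incidental Parameters.** The buyer effects are incidental parameters (Neyman and Scott, 1948). Fernández-Val and Weidner (2016) treat unknown row and column effects when $n$ and $N$ are of the same order. The higher-order orthogonal moments of Bonhomme et al. (2024) allow $n$ to be a fixed power of $N$.

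Closest to our approach are functional differencing (Bonhomme, 2012) and its approximate version (Dhaene and Weidner, 2023). From them we take the idea of seeking functions whose conditional mean nearly vanishes for every $\tau$. Beyhum et al. (2026) prove that a related estimator of average effects has bias exponentially small in $N$, which is negligible for $N$ of order $\log n$. They also study effects that cannot be estimated consistently. The moment conditions constructed here have doubly exponentially small bias, uniformly over $\tau>0$, and their variance stays at the scale of the sparse data. Our second lower bound is in the spirit of the zero-information theorem of Chamberlain (2010).

**Subset Sums and Approximation.** Lueker (1998) proved that random subset sums have exponentially small gaps. We give a direct proof of the variant needed here. Moving a measure onto a net by means of Markov's polynomial inequality is the norming set method (Jetter et al., 1999). Our estimate of $\alpha$ uses a stability argument for Cauchy's equation of the kind initiated by Hyers (1941).

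### 1.2 Organization

Section 2 gives two motivating examples. Section 3 states the model, and Section 4 constructs the statistic. The central limit theorem is in Section 5, and the comparison with observed thresholds is in Section 6. The remaining proofs are in Appendix A.

## 2 Motivating Examples

Write $Y_k=1-X_k$, $Y_S=\prod_{k\in S}Y_k$ and $\alpha(S)=\sum_{k\in S}\alpha_k$. If the latent variables in $S$ are independent, then

$$\mathbb E(Y_S\mid\tau)=e^{-\tau\alpha(S)}.\tag{1}$$

**Example 1.** Suppose all latent variables are independent and all thresholds equal a common $\theta$. Let $\hat\theta$ be the mean of $N$ anchors. Then $\mathbb E(X_j-\hat\theta)(X_k-\hat\theta)=\mathbb E[\theta(1-\theta)]/N$. The normalized sum of $n$ such products is shifted by order $\sqrt n/N$. Consistency of $\hat\theta$ therefore does not ensure a valid test.

**Example 2.** Suppose $\alpha_j+\alpha(S_0)=\alpha(S_1)$ for two sets of anchors. By (1), $Y_{S_1}-Y_{S_0}Y_j$ has conditional mean zero, however little the data reveal about $\tau$. Typical parameters satisfy no such identity, but they satisfy many approximate ones, which can be combined by interpolation. The obstacle is variance, because accurate identities involve long products. We will replace $Y_{S_0}$ by a polynomial that has only high-degree terms and yet is usually close to one.

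## 3 Threshold model and latent correlation

**Definition 3.1.** (Threshold Model; Bodwin et al., 2017) Let $Z\in\mathbb R^d$ have continuous marginal distribution functions $F_k$, and let $\theta\in(0,1)^d$ be independent of $Z$. Set $X_k=\mathbb I\{Z_k\le F_k^{-1}(\theta_k)\}$.

The data are $n$ independent copies of $X$, and the model may change with $n$. Put

$$\sigma_k^2=\theta_k(1-\theta_k),\qquad U_k=\frac{X_k-\theta_k}{\sigma_k},\qquad U_A=\frac1{|A|}\sum_{k\in A}U_k .$$

The latent correlation is $\psi(j,k)=\mathbb EU_jU_k$. Its average within $A$ is $\Psi=\mathbb EU_A^2\le1$. For $j\notin A$, let

$$W=U_jU_A,\qquad T_n=\frac{\sum_{i=1}^nW_i}{(\sum_{i=1}^nW_i^2)^{1/2}} .$$

### 3.1 Observed thresholds

Theorem 1 of Bodwin et al. states that $T_n\Rightarrow\mathcal N(0,1)$ if $Z_j$ is independent of $Z_A$ and

$$\frac1{|A|}\sum_{k\in A}\mathbb E[\sigma_j^{-2}\sigma_k^{-2}]=o(n\Psi^2).\tag{2}$$

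Let $\Gamma=\sigma_j^{-1}|A|^{-1}\sum_{k\in A}\sigma_k^{-1}$. By the inequalities of Jensen and Markov, (2) implies the tail condition in the next result.

**Proposition 1.** *Suppose that $Z_j$ is independent of $Z_A$, that $\Psi>0$, and that $\mathbb P(\Gamma^2>\epsilon n\Psi)=o(\Psi)$ for every $\epsilon>0$. Then $\sum W_i/\sqrt{n\Psi}\Rightarrow\mathcal N(0,1)$ and $\sum W_i^2/(n\Psi)\to1$ in probability. In particular, $T_n\Rightarrow\mathcal N(0,1)$.*

### 3.2 Unobserved thresholds

Let $\mathcal C\not\ni j$ be a deterministic pool of variables from which $A$ will be chosen.

**Definition 3.2.** (Anchors) A set $B$ disjoint from $\{j\}\cup\mathcal C$ is an *anchor set* if the variables $Z_l$, $l\in B$, and the vector $(Z_j,Z_{\mathcal C})$ are mutually independent.

Write $N=|B|$, $\mathcal V=\{j\}\cup\mathcal C\cup B$ and $I_K=[1/K,K]$. Fix $a_0\in(0,1)$, $C_0\ge1$, and a bounded probability density $f$ on $[a_0,1]$. We assume the following.

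**(A1)** For $k\in\mathcal V$, $\theta_k=1-e^{-\tau\alpha_k}$ with $\alpha_k=\rho a_k$, where $a_k\in[a_0,1]$ and $\rho\in(0,1]$. Also $n\rho^2\to\infty$ and $d\le n^{C_0}$.

**(A2)** The variable $\tau>0$ satisfies $\mathbb E\tau^2\le C_0$ and $\mathbb P(\tau\in I_{C_0})\ge1/2$.

**(A3)** $B$ is an anchor set, and $(a_l)_{l\in B}\in\mathcal G_n$.

The set $\mathcal G_n$ of *typical* anchor parameters is defined in Appendix A and depends only on $f$, $n$ and $N$. We show there that independent draws from $f$ fall in $\mathcal G_n$ with probability tending to one. The statistic will not use $f$, $\rho$, $\alpha$, or the law of $\tau$.

## 4 The anchored statistic

### 4.1 Blocks

Fix an integer tuning parameter $q\ge5$, and set

$$s=\lceil2\log\log n\rceil,\qquad m=qs,\qquad L=\lceil e^{5q^2}\rceil,\qquad M=q^2+(q+1)Ls.$$

A *block* consists of $M$ anchors. They are divided into a set $E_0$ of size $q^2$, groups $E_1,\dots,E_m$ of size $L$, and a set $D$ of size $Ls$.

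Let $H_0=\mathbb I\{\sum_{l\in E_0}Y_l\ge q\}$. Let $H_1$ be the fraction of tuples $(l_1,\dots,l_m)\in E_1\times\dots\times E_m$ for which $Y_{l_1}+\dots+Y_{l_m}\ge s$. Define

$$g=H_0H_1,\qquad g_{u,v}=H_1\sum_{S\subseteq D}u_SY_S+\sum_{S\subseteq D}v_SY_S .$$

**Definition 4.1.** (Admissible Coefficients) The pair $(u,v)$ is *admissible for $k$ at $\alpha'$* if

$$\sup_{\tau>0}\big|\mathbb E_{\alpha',\tau}(g_{u,v}-gY_k)\big|\le\exp(-e^s),\tag{3}$$

where $\mathbb E_{\alpha',\tau}$ treats the $Y_l$ as independent with means $e^{-\tau\alpha'_l}$. The *cost* of $(u,v)$ is $\sum_S(1+|S|)(|u_S|+|v_S|)$.

Admissibility is unchanged when $\alpha'$ is rescaled.

Assume $N\ge4M$. Split $B$ into two halves, $B'$ for the variable $j$ and $B''$ for the pool $\mathcal C$. In each half, reserve $\lfloor N/4\rfloor$ *weight anchors*, and form $\lfloor N/(4M)\rfloor$ disjoint blocks from the others.

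### 4.2 Estimation of $\alpha$

The first $n_0=\lceil n/\log n\rceil$ rows form a pilot sample. Let $D'$ and $D''$ be the sets $D$ of the first blocks of the two halves, and let $D_*=D'\cup D''$. Put $\mathcal S=\{S\cup\{k\}:S\subseteq D_*,\ k\in\mathcal V\}$, and let $\hat p_S$ be the pilot mean of $Y_S$.

Choose a vector $\hat a\ge0$ with $\hat a(D_*)=1$, and a probability measure $\hat\pi$ on $[0,\log^3n]$, that minimize

$$\max_{S\in\mathcal S}\Big|\hat p_S-\int e^{-x\hat a(S)}\,\hat\pi(dx)\Big|\tag{4}$$

to within $1/n$. Fix an anchor $l_0$. Let $\hat\alpha$ be the multiple of $\hat a$ for which $\hat\alpha_{l_0}$ equals the pilot mean of $X_{l_0}$.

### 4.3 Hypothesis testing

For every block and every $k\in\{j\}\cup\mathcal C$, find a pair of least cost that is admissible for $k$ at $\hat\alpha$. Call the resulting function $g_k$. The cost of a block is the largest of these costs over $k$, and is infinite if some problem is infeasible. In each of $B'$ and $B''$, retain the cheaper half of the blocks, rounding up.

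For a variable $k$ and a non-pilot row, use the half of $B$ assigned to $k$ as follows. Let $\bar g$ and $\bar g_k$ be the averages of $g$ and $g_k$ over the retained blocks. Let $\hat\tau$ minimize $|\sum_l(Y_l-e^{-x\hat\alpha_l})|$ over $x\in I_q$, where the sum runs over the weight anchors. With $w(x)=\{e^{-x}(1-e^{-x})\}^{-1/2}$, define

$$V_k=\bar g_k-\bar gY_k,\qquad \hat w_k=w(\hat\tau\hat\alpha_k),\qquad R_k=\hat w_kV_k,\qquad R_A=\frac1{|A|}\sum_{k\in A}R_k .$$

The *anchored statistic* is

$$\widetilde T_n=\frac{\sum_{i>n_0}R_{ij}R_{iA}}{\big(\sum_{i>n_0}R_{ij}^2R_{iA}^2\big)^{1/2}},$$

with p-value $1-\Phi(\widetilde T_n)$. We set $\widetilde T_n=0$ if any step is undefined.

## 5 CLT for the Anchored Statistic

Throughout this section, (A1)–(A3) hold, $N\ge4M$, and $q$ is fixed with $q\ge q_0(f,a_0,C_0)$. Inequalities are asserted for large $n$. The constants $c,C>0$ may depend on $f,a_0,C_0$ and $q$. The symbol $\lambda$ denotes a factor $(\log n)^C$ whose exponent may change from line to line. We write $t=\rho\tau$.

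The construction rests on two results.

**Proposition 2.** *In each of $B'$ and $B''$, at least half of the blocks have the following property. For every $a'$ with $\max_{l\in\mathcal V}|a'_l-a_l|\le e^{-s^2}$ and every $k\in\{j\}\cup\mathcal C$, some pair of cost at most $C$ is admissible for $k$ at $a'$.*

**Proposition 3.** *With probability tending to one, there is a number $c_*\in[1/(5C_0),2C_0]$ such that*

$$\max_{k\in\mathcal V}\Big|\frac{\hat\alpha_k}{c_*\alpha_k}-1\Big|\le\delta:=\frac{\lambda}{\sqrt{n\rho}} .$$

Since $n\rho\ge\sqrt n$, we have $\delta\le n^{-1/5}\le e^{-s^2}$. From now on we condition on a pilot sample for which the conclusion of Proposition 3 holds. All bounds are uniform over such samples.

Let $\mathbb E_\tau$ denote expectation given $\tau$. Put $G(t)=\mathbb E_\tau\bar g$, $b_k(t)=\mathbb E_\tau V_k$ and $\beta_k(\tau)=\mathbb E_\tau R_k$. Here $G$ refers to the half of $B$ assigned to $k$, so it is the same for all $k\in\mathcal C$.

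**Lemma 1.** *Uniformly in $k\in\{j\}\cup\mathcal C$ and $\tau>0$:*

*(i) $c\le\sqrt\rho\,\hat w_k\le C$ and $|V_k|\le C$. Also $0\le G\le1$, and $G(t)\ge1-3/q$ for $t\le\log(q/2)$.*

*(ii) $|\beta_k(\tau)|\le\lambda n^{-1/2}\{1+\min(\tau,1/\rho)\}$ and $|b_k'(t)|=o(1)$.*

*(iii) $\mathbb E_\tau\{V_k-G(t)(X_k-\theta_k)\}^2\le C\rho(1+\tau)\{s/N+\lambda/(n\rho)\}$.*

**Theorem 1.** (Central Limit Theorem with Unobserved Thresholds) *Let $A$ be a nonempty subset of $\mathcal C$, chosen by any function of the pilot sample and the columns indexed by $\mathcal C\cup B''$. Assume (A1)–(A3), fix $q\ge q_0$, and suppose that*

*(i) $Z_j$ is independent of $Z_{\mathcal C}$; and*

*(ii) $4M\le N\le n^{1-\epsilon}$ for some fixed $\epsilon>0$, and $N=o(n\rho^2)$.*

*Then $\widetilde T_n\Rightarrow\mathcal N(0,1)$.*

The proof uses two lemmas, each uniform over all nonempty subsets of $\mathcal C$. Sums run over $i>n_0$.

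**Lemma 2.** *Under the conditions of Theorem 1, the quantities $\Sigma_A^2=\sum_i\operatorname{var}(R_{ij}\mid\tau_i)R_{iA}^2$ satisfy $\max_A\Sigma_A^{-2}=O_P(N/n)$.*

**Lemma 3.** *Under the conditions of Theorem 1,*

$$\max_A\Big|\sum_i\beta_j(\tau_i)R_{iA}\Big|^2+\max_A\sum_i\beta_j(\tau_i)^2R_{iA}^2=o_P(n/N).$$

**Proof of Theorem 1.** Condition further on all the $\tau_i$ and on the columns in $\mathcal C\cup B''$. This fixes $A$ and the numbers $R_{iA}$. By (i) and Definition 3.2, the $R_{ij}$ remain independent, each with its conditional law given $\tau_i$.

Each product $R_{ij}R_{iA}$ is bounded by $C/\rho$. By the Berry–Esseen theorem, the conditional law of

$$\Sigma_A^{-1}\sum_i\{R_{ij}-\beta_j(\tau_i)\}R_{iA}$$

is within $C/(\rho\Sigma_A)$ of $\mathcal N(0,1)$ in Kolmogorov distance. This bound is $o_P(1)$ by Lemma 2 and (ii). Lemmas 2 and 3 show that the centering is $o_P(\Sigma_A)$.

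The same lemmas show that the squared denominator of $\widetilde T_n$ has conditional mean $\Sigma_A^2(1+o_P(1))$. Its conditional variance is at most $C\rho^{-2}$ times that mean, which is $o_P(\Sigma_A^4)$. Chebyshev's inequality and Slutsky's theorem finish the proof. ∎

**Remark.** For deterministic $A$, take $\mathcal C=A$. Then (i) is the null hypothesis of Bodwin et al. With $N=4M$, condition (ii) reduces to $n\rho^2/\log\log n\to\infty$. In the same model, (2) requires both $n\rho^2\Psi^2\to\infty$ and $\mathbb E\tau^{-2}<\infty$.

**Remark.** The statistic retains the signal at every basket size. Given $(\tau,X_j,X_k)$, the residuals $R_j$ and $R_k$ are independent, and $R_k$ has mean $(\mathbb E_\tau\hat w_k)\{b_k+G(X_k-\theta_k)\}$. Hence, without any null hypothesis,

$$\mathbb ER_jR_k=\mathbb E\big[c_{jk}(\tau)\operatorname{cor}(X_j,X_k\mid\tau)\big]+O(\lambda/n).$$

The weight $c_{jk}$ is nonnegative. By Lemma 1(i), it lies between positive constants on $I_{C_0}$.

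**Remark.** Anchors need not be identified beforehand when dependence is sparse. Suppose $Z$ has a dependency graph of maximum degree $\Delta$. By a union bound, a uniformly chosen $N$-set outside $\{j\}\cup\mathcal C$ fails to be an anchor set with probability at most $N(N+|\mathcal C|+1)\Delta/(d-|\mathcal C|-2)$. For bounded pools and $N=4M$, this tends to zero when $\Delta=o(d/(\log\log n)^2)$.

## 6 Comparison with observed thresholds

### 6.1 Asymptotic equivalence

**Theorem 2.** *Assume (A1)–(A3). Let $A=\mathcal C$ be deterministic, with $Z_j$ independent of $Z_A$. Suppose that*

*(i) $n\rho^2\Psi\to\infty$, and $n\Psi\ge n^\epsilon$ for some fixed $\epsilon>0$;*

*(ii) $N\Psi/(\log\log n+1/\rho)\to\infty$; and*

*(iii) $\lim_{K\to\infty}\limsup_n\Psi^{-1}\mathbb E[(1+\tau)^2\,\mathbb I\{\tau\notin I_K\}]=0$.*

*Then $T_n\Rightarrow\mathcal N(0,1)$ and, for every $x>0$,*

$$\lim_{q\to\infty}\limsup_{n\to\infty}\mathbb P(|\widetilde T_n-T_n|>x)=0 .$$

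Thus $\widetilde T_n-T_n\to0$ in probability whenever $q=q_n\to\infty$ slowly enough. This convergence persists under contiguous alternatives for the law of $(X_i,\tau_i)_{i\le n}$, so the two tests have the same local power.

Condition (i) follows from (2). Condition (iii) holds if $\tau$ stays in a fixed compact subset of $(0,\infty)$. It also holds if $\Psi$ is bounded below and $\tau$ has any fixed law with finite variance, such as a Gamma law.

### 6.2 Lower bounds

For a pair of variables $\Psi=1$, and (ii) says that $N\rho\to\infty$ and $N/\log\log n\to\infty$. The first requirement is necessary. The second is necessary up to its diverging factor.

**Theorem 3.** *Let $A=\{k\}$, let $Z$ have independent coordinates, and let (A1) hold for all $d$ variables. Suppose that either*

*(a) $d\rho$ is bounded; or*

*(b) $d\le\log\log n$, and $|a(S)-a(S')|\ge(\log n)^{-2}$ for all distinct $S,S'\subseteq[d]$.*

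*Let $T_n^*$ be any function of the binary data and $\alpha$. Then there are densities for $\tau$ on $[1,2]$, converging uniformly to $1$, under which $T_n^*-T_n$ does not tend to zero in probability.*

The separation in (b) is typical. For independent draws from $f$, it fails with probability at most $2\cdot3^d\|f\|_\infty(\log n)^{-2}\to0$.

## 7 Conclusion

Latent correlation admits asymptotically valid tests when the thresholds are unobserved, the data are very sparse, and the tested set has been selected. For pairs, the conditions under which nothing is lost by not observing the thresholds are determined up to a slowly diverging factor.

The results concern a new statistic, and they do not validate the plug-in statistic of LAMB. They require anchors and exclude selection rules that inspect column $j$ outside the pilot sample. The block constants are chosen to simplify the proofs and are far too large for practical use.

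## A Proofs and Derivations

For a signed measure $\mu$, let $\|\mu\|$ be its total variation and let $\mathcal L\mu(z)=\int e^{-zx}\mu(dx)$. The point mass at $x$ is $\delta_x$. A set is an *$\eta$-net* for an interval if every point of the interval is within $\eta$ of the set. We use Markov's polynomial inequality: on an interval of length $h$, a polynomial $P$ of degree at most $r$ satisfies $\sup|P'|\le2r^2h^{-1}\sup|P|$.

**Proof of Proposition 1.** Given $\theta$, the variables $U_j$ and $U_A$ are independent. Hence $\mathbb EW=0$, $\mathbb EW^2=\Psi$ and $\mathbb E(W^2\mid\theta)\le1$. Since $|W|\le\Gamma$,

$$\mathbb E[W^2\,\mathbb I\{W^2>\epsilon n\Psi\}]\le\mathbb P(\Gamma^2>\epsilon n\Psi)=o(\Psi).$$

This is Lindeberg's condition, which gives both limits. ∎

**Lemma 4.** *Let $\mathcal X$ be a finite $\eta$-net for a closed interval $I$ of length at least $8r^2\eta$. Then $\sup_I|P|\le2\max_{\mathcal X\cap I}|P|$ for all polynomials of degree at most $r$. Consequently, every signed measure $\mu$ on $I$ has the same moments of orders $0,\dots,r$ as some signed measure $\mu'$ on $\mathcal X\cap I$ with $\|\mu'\|\le2\|\mu\|$.*

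**Proof.** Each point of $I$ is within $2\eta$ of $\mathcal X\cap I$. Over that distance $P$ changes by at most $\frac12\sup_I|P|$, which gives the first claim. The functional $P|_{\mathcal X\cap I}\mapsto\int P\,d\mu$ is therefore well defined and has norm at most $2\|\mu\|$. Extend it by the Hahn–Banach theorem. ∎

If a signed measure $\mu$ on $[x,x+1]$ has vanishing moments of orders $0,\dots,r$, Taylor's formula gives

$$|\mathcal L\mu(z)|\le\|\mu\|\,e^{-x\operatorname{Re}z}\frac{|z|^{r+1}}{(r+1)!},\qquad\operatorname{Re}z\ge0.\tag{5}$$

For real $z\ge0$ and $x\ge2$, the right side is at most $\|\mu\|2^{-r}$.

**Regular blocks.** In a given block, let $\nu_i$ be the empirical measure of $(a_l)_{l\in E_i}$. With products denoting convolutions, put

$$\gamma_0=\sum_{\substack{J\subseteq E_0\\|J|\ge q}}\prod_{l\in J}\delta_{a_l}\prod_{l\in E_0\setminus J}(\delta_0-\delta_{a_l}),\qquad
\gamma_1=\sum_{\substack{J\subseteq[m]\\|J|\ge s}}\prod_{i\in J}\nu_i\prod_{i\in[m]\setminus J}(\delta_0-\nu_i).$$

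Then $\mathbb E_\tau H_0=\mathcal L\gamma_0(t)$ and $\mathbb E_\tau H_1=\mathcal L\gamma_1(t)$. Moreover, $\|\gamma_0\|\le3^{q^2}$ and $\|\gamma_1\|\le3^m$.

By the Riemann–Lebesgue lemma, choose $\Omega\ge1$ with $|\mathcal Lf(\mathrm i\omega)|^2\le1/L$ for $|\omega|>\Omega$. Given a constant $x_0$, call the block *regular* if:

- **(R1)** the sums $a(S)$, $S\subseteq D$, form an $s^{-3}$-net for $[x_0,4qs]$ and an $e^{-qs}$-net for $[s/q,3qs]$;
- **(R2)** $\int_{|\omega|>\Omega}|\mathcal L\gamma_1(\mathrm i\omega)|^2\omega^{-2}\,d\omega\le e^{-12s}$.

**Lemma 5.** *There is $x_0=x_0(f)\ge7$ such that, for each fixed $q\ge q_1:=\lceil(2x_0+2)/a_0\rceil$, a block whose parameters are drawn independently from $f$ is regular with probability tending to one.*

**Proof.** All transforms in this proof are evaluated at $\mathrm i\omega$. The empirical measure $\nu$ of $p$ draws satisfies

$$\mathbb E\mathcal L\nu=\mathcal Lf,\qquad\mathbb E|\mathcal L\nu|^2\le|\mathcal Lf|^2+1/p.\tag{6}$$

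For $|\omega|>\Omega$, independence and Minkowski's inequality give $\mathbb E|\mathcal L\gamma_1|^2\le9^m(2/L)^s\le e^{-13s}$. So (R2) fails with probability at most $2e^{-s}$.

For (R1), let $\Delta_\eta$ be the triangular density on $[-\eta,\eta]$. Its transform lies in $[0,1]$ and has integral $2\pi/\eta$. If $\mu$ is a convolution of empirical measures of disjoint groups, then $(\mu*\Delta_\eta)(x)>0$ places $x$ within $\eta$ of a subset sum. The steps below use disjoint parts of $D$, of total size at most $8s+4q^2s+Ls/(2q)\le Ls$.

*The coarse net.* Form $\mu$ from seven groups of size $s$, and take $\eta=s^{-3}$. By (6),

$$\mathbb E|\mathcal L\mu-(\mathcal Lf)^7|^2\le7s^{-1}(|\mathcal Lf|^2+1/s)^6 .$$

Since $f\in L^2$, Fourier inversion yields

$$\mathbb E\|\mu*\Delta_\eta-f^{*7}*\Delta_\eta\|_\infty\le Cs^{-1/2}\Big(\int|\mathcal Lf|^2\,d\omega+s^{-3}/\eta\Big)\to0 .$$

The density $f^{*7}$ is continuous, so it is bounded away from zero on some interval $I\subseteq[0,7]$ of length $c_1>0$. With probability tending to one, these subset sums form an $s^{-3}$-net for $I$.

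Choose $c_2>0$ so that two draws differ by an amount in $[c_2,c_1]$ with positive probability. Among $s$ new draws there are, with probability tending to one, $p_0=\lceil1/c_2\rceil$ disjoint such pairs. Take the smaller member of each pair, and then switch to the larger members one at a time. The resulting sums start at or below $p_0$ and rise by at least $1$, in steps of at most $c_1$.

Now add partial sums of $4q^2s$ further draws, whose total is at least $4qs$. Every $x\in[p_0,4qs]$ then has a subset sum in $[x-c_1,x]$. The corresponding translates of $I$ cover $[x_0,4qs]$, where $x_0=p_0+7$.

*The fine net.* Form $\mu$ from $p=\lfloor s/(2q)\rfloor$ new groups of size $L$, and take $\eta=e^{-qs}$. The density $\phi=\mu*\Delta_\eta$ is supported in $[-1,p+1]$, so $\phi(y)\ge1/s$ at some point $y$ of that interval. For $|x-y|\le s^{-2}$, inversion gives

$$|\phi(x)-\phi(y)|\le\Omega^2s^{-2}+\int_{|\omega|>\Omega}|\mathcal L\mu|\,\mathcal L\Delta_\eta\,d\omega .$$

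By (6) and the choice of $L$, the integral has expectation at most $2\pi e^{qs}(2/L)^{p/2}\le Ce^{-s}$. With probability tending to one, these sums therefore form an $e^{-qs}$-net for $[y-s^{-2},y+s^{-2}]$. The translates of this interval by the coarse net cover $[s/q,3qs]$. ∎

**Definition of $\mathcal G_n$.** For each $q\ge q_1$ with $N\ge4M$, consider the event that, in both $B'$ and $B''$, the first block and at least half of all blocks are regular. By Markov's inequality, its complement has probability at most six times the probability that one block is irregular. This bound does not depend on $N$, and it tends to zero.

Let $\mathcal G_n$ be the intersection of these events over $q\le\bar q_n$, where $\bar q_n\to\infty$ so slowly that the sum of the bounds tends to zero. We take $q_0\ge\max(q_1,5C_0,2e^{C_0})$, and enlarge it once more in the proof of Proposition 3.

**Proof of Proposition 2.** We show that every regular block has the stated property.

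Replace $a$ by $a'$. All parameters now lie in $[a_0/2,2]$. Subset sums move by at most $Ls\,e^{-s^2}$, so (R1) holds with doubled mesh. The transform $\mathcal L\gamma_1(\mathrm i\omega)$ moves by at most $3^m\min(2,me^{-s^2}|\omega|)$. The square of this bound has integral at most $8m\,9^me^{-s^2}$ against $\omega^{-2}d\omega$. So (R2) holds with $e^{-11s}$ on the right. All measures below refer to $a'$.

*Step 1: approximation of bounded degree.* The measure $\delta_{a'_k}*\gamma_0$ is supported in $[qa_0/2,\,2q^2+2]$. Divide it among unit intervals. On each, apply Lemma 4 with degree $s$ and the coarse net. This gives a measure $u=\sum u_S\delta_{a'(S)}$ with $\sum|u_S|\le C$, involving only sets with $|S|\le C$. By (5), the difference $\mu_0=\delta_{a'_k}*\gamma_0-u$ satisfies

$$\|\mu_0\|\le C,\qquad|\mathcal L\mu_0(\mathrm i\omega)|\le C\min\{1,|\omega|^{s+1}/(s+1)!\}.$$

Put $\mu_1=\mu_0*\gamma_1$. It is supported in $[sa_0/2,\,2m+2q^2+3]$ and has $\|\mu_1\|\le C3^m$. For any $v=\sum v_S\delta_{a'(S)}$,

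$$\mathbb E_{a',t}(gY_k-g_{u,v})=\mathcal L(\mu_1-v)(t).\tag{7}$$

*Step 2: smoothing the remainder.* Let $r=\lceil2e^s\rceil$. With $P_i$ the Legendre polynomials, set

$$\kappa(y)=\sum_{i=0}^r(2i+1)P_i(-1)P_i(2y-1)\quad\text{on }[0,1],$$

and $\kappa=0$ elsewhere. Then $\kappa$ has the same moments as $\delta_0$ through order $r$, and $|\kappa|\le(r+1)^2$. Applying (5) to translates of $\delta_0-\kappa$ gives

$$\sup_{t\ge0}|\mathcal L(\mu_1-\mu_1*\kappa)(t)|\le C3^mr^22^{-r}.\tag{8}$$

By Markov's polynomial inequality, the function $\kappa$ has variation at most $Cr^4$. Hence $|\mathcal L\kappa(\mathrm i\omega)|\le Cr^4\min(1,1/|\omega|)$. In Plancherel's identity, use Step 1 for $|\omega|\le\Omega$ and (R2) for $|\omega|>\Omega$. This gives

$$\|\mu_1*\kappa\|_{L^2}^2\le Cr^8\Big\{9^m\Big(\frac{\Omega^{s+1}}{(s+1)!}\Big)^2+e^{-11s}\Big\}\le Ce^{-3s}.$$

The support has length at most $Cs$, so the Cauchy–Schwarz inequality gives $\|\mu_1*\kappa\|\le e^{-s}$.

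*Step 3: correction of high degree.* The support of $\mu_1*\kappa$ is covered by unit intervals inside $[s/q,3qs]$. On each, apply Lemma 4 with degree $r$ and the fine net. We obtain $v$ with $\sum|v_S|\le2e^{-s}$ and, by (5),

$$\sup_{t\ge0}|\mathcal L(\mu_1*\kappa-v)(t)|\le2^{-r}.$$

Since $2\log2>1$, this bound together with (7) and (8) proves (3). The cost is at most $C+2(1+Ls)e^{-s}$. ∎

**Proof of Proposition 3.** Let $\Lambda(x)=\mathbb Ee^{-tx}$ and $\hat\Lambda=\mathcal L\hat\pi$. A set $S\in\mathcal S$ contains at most one non-anchor. Thus $\mathbb EY_S=\Lambda(a(S))$ and $\operatorname{var}Y_S\le C\rho s$.

Put $\varepsilon_n=\sqrt{\rho/n}\,\log^2n$. Since $\log|\mathcal S|=O(\log n)$, Bernstein's inequality gives $\max_{\mathcal S}|\hat p_S-\mathbb EY_S|=o(\varepsilon_n)$ with probability tending to one. We work on this event. The vector $a/a(D_*)$ and the law of $\min\{t\,a(D_*),\log^3n\}$ are feasible in (4), and they reproduce every $\mathbb EY_S$ to within $1/n$. Therefore

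$$|\hat\Lambda(\hat a(S))-\Lambda(a(S))|\le\varepsilon_n,\qquad S\in\mathcal S.\tag{9}$$

*Inversion.* By (A2), $|\Lambda'|\ge\rho_1:=\rho e^{-4C_0s}/(2C_0)$ on $[0,4s]$. Note that $\varepsilon_n=o(\rho_1)$. Since $a(D_*)\ge4s$, (9) gives $\hat\Lambda(1)\le\Lambda(3s)-\rho_1$. Hence $\varphi=\hat\Lambda^{-1}\circ\Lambda$ maps $[0,3s]$ into $[0,1]$, and convexity gives $|\hat\Lambda'|\ge\rho_1$ on $[0,\varphi(3s)]$.

If $S\in\mathcal S$ and $a(S)\le3s-1$, then (9) places $\hat a(S)$ in this last interval. It follows that

$$|\hat a(S)-\varphi(a(S))|\le\varepsilon':=\varepsilon_n/\rho_1 .\tag{10}$$

*Analyticity.* Let $x\in[1,3s-1]$ and $y=\varphi(x)$. On the disc $|z-y|\le1/(4\log^3n)$, the support restriction on $\hat\pi$ gives

$$|\hat\Lambda'(z)-\hat\Lambda'(y)|\le(e^{1/4}-1)|\hat\Lambda'(y)|\le\tfrac12|\hat\Lambda'(y)|.$$

So $\hat\Lambda$ is injective on this disc. By Rouché's theorem, its image contains the disc of radius $\rho_1/(8\log^3n)$ about $\hat\Lambda(y)$.

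Also $|\Lambda'|\le C_0\rho$ in the right half-plane. Thus $\varphi$ extends analytically, with $|\varphi|\le2$, to the disc of radius $2h$ about $x$. Here $h=e^{-C_1s}$, and $C_1$ depends only on $C_0$. With $r=\lceil2e^s\rceil$, the Taylor polynomial of degree $r$ approximates $\varphi$ to within $2^{1-r}$ on $[x-h,x+h]$.

*Linearity.* Take $q_0\ge C_1+3$, so that $h\ge8r^2e^{-qs}$. Let $J=[s,s+2]$ and $F(x,y)=\varphi(x+y)-\varphi(x)-\varphi(y)$. Because $\hat a$ is additive, (10) gives $|F|\le3\varepsilon'$ at all points $(a(S),a(S'))\in J^2$ with $S\subseteq D'$ and $S'\subseteq D''$.

On each square of side $h$ in $J^2$, $F$ is within $6\cdot2^{-r}\le\varepsilon'$ of a polynomial of degree at most $r$ in each variable. Apply Lemma 4 in each variable, using (R1). This gives $|F|\le C\varepsilon'$ on $J^2$. Comparing $F(x,y)$ with $F(\frac{x+y}2,\frac{x+y}2)$, we obtain

$$\big|\varphi(x)+\varphi(y)-2\varphi\big(\tfrac{x+y}2\big)\big|\le C\varepsilon',\qquad x,y\in J.$$

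Subtract from $\varphi$ its chord over $J$, whose slope we call $\varsigma$. Let the remainder attain its largest absolute value, $e_*$, at $z$. Take $x$ to be the endpoint nearest to $z$, and take $y=2z-x$. The last display gives $2e_*\le e_*+C\varepsilon'$, so $e_*\le C\varepsilon'$.

For $k\in\mathcal V$, choose one of $D',D''$ that omits $k$, and a subset $S$ of it with $a(S)\in[s,s+1]$. Applying (10) to $S$ and to $S\cup\{k\}$ gives $|\hat a_k-\varsigma a_k|\le C\varepsilon'$. Summing over $D_*$ shows that $\varsigma\ge c/s$. Hence $\hat a_k=\varsigma a_k\{1+O(s\varepsilon')\}$ uniformly in $k$, where $s\varepsilon'\le\lambda/\sqrt{n\rho}$.

Finally, put $c_*=\hat\alpha_{l_0}/\alpha_{l_0}$. By (A2), $\mathbb EX_{l_0}/\alpha_{l_0}\in[1/(4C_0),C_0]$. The pilot error is $o(\rho)$, so $c_*$ lies in the stated range. ∎

**Proof of Lemma 1.** Apply Proposition 2 with $a'=\hat\alpha/(c_*\rho)$. Every retained block has cost at most $C$, so $|V_k|\le C$. The bounds on $\hat w_k$ hold because $\hat\tau\hat\alpha_k\in[c\rho,C\rho]$.

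Suppose $e^t\le q/2$. The count defining $H_0$ has mean at least $2q$. For a uniformly chosen tuple, the count defining $H_1$ has mean at least $2s$. Both are sums of independent Bernoulli variables. Chebyshev's inequality gives $1-G\le2/q+2/s\le3/q$, which proves (i).

The function $g_k-gY_k$ is bounded and depends on $M+1\le Cs$ independent Bernoulli variables. Passing from $a'$ to $a$ changes each of their means by at most $C\delta\min(1,t)$. By (3),

$$|b_k(t)|\le\exp(-e^s)+Cs\delta\min(1,t).\tag{11}$$

Given $\tau$, the weight $\hat w_k$ is independent of $V_k$, so $\beta_k=b_k\mathbb E_\tau\hat w_k$. This yields the first bound in (ii). Differentiating the Bernoulli expectation twice gives $|b_k''|\le Cs^2$. Landau's inequality on the half-line, $\|b_k'\|_\infty^2\le4\|b_k\|_\infty\|b_k''\|_\infty$, yields the second.

For (iii), Markov's inequality applied to the number of zeros gives $\mathbb E_\tau(1-H_0)\le2t$ and $\mathbb E_\tau(1-H_1)\le2t$. Also $\mathbb E_\tau(1-Y_S)\le t|S|$. Thus $1-g$, $1-Y_S$ and $1-H_1Y_S$ have second moments at most $4t$, $|S|t$ and $(2+|S|)t$, respectively. By Minkowski's inequality and the cost bound, $g$ and $g_k$ have conditional variances at most $Ct$.

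There are at least $cN/s$ retained blocks, and they are conditionally independent. So $\bar g$ and $\bar g_k$ have conditional variances at most $Cts/N$. Now use (11) and the identity

$$V_k-G(X_k-\theta_k)=(\bar g_k-\mathbb E_\tau\bar g_k)-(\bar g-G)Y_k+b_k .\qquad∎$$

**Proof of Lemma 2.** We use the Cramér–Rao argument to find one variable that is positively correlated with every $R_k$. Let

$$\xi=-\mathbb I\{\tau\in I_{C_0}\}\sum_l a_l\frac{X_l-\theta_l}{\theta_l},$$

where $l$ ranges over the retained blocks of $B''$. The sum is the score for $t$ in these variables. We have $|\xi|\le CN/\rho$ and $\mathbb E\xi^2\le CN/\rho$.

For $\tau\in I_{C_0}$ and $k\in\mathcal C$, the score identity and the relation $\mathbb E_\tau\bar g_k=b_k+Ge^{-ta_k}$ give

$$\mathbb E_\tau(\xi V_k)=-\frac{d}{dt}\mathbb E_\tau\bar g_k+e^{-ta_k}\frac{dG}{dt}=a_kG(t)e^{-ta_k}-b_k'(t)\ge c .$$

Hence $\mathbb E(\xi R_k)\ge c/\sqrt\rho$. Also $|\xi R_k|\le CN\rho^{-3/2}$ and $\mathbb E(\xi R_k)^2\le CN\rho^{-2}$. By Bernstein's inequality and a union bound,

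$$\min_{k\in\mathcal C}\sum_i\xi_iR_{ik}\ge cn/\sqrt\rho$$

outside an event of probability at most $d\exp(-cn\rho/N)$. This probability tends to zero, because $(n\rho/N)^2=(n\rho^2/N)(n/N)\ge n^\epsilon$.

Averaging over $k$ gives the same lower bound for $\sum_i\xi_iR_{iA}$, simultaneously for all $A$. By the Cauchy–Schwarz inequality,

$$\min_A\sum_i\mathbb I\{\tau_i\in I_{C_0}\}R_{iA}^2\ge\frac{cn^2}{\rho\sum_i\xi_i^2},\qquad\text{where }\sum_i\xi_i^2=O_P(nN/\rho).$$

Finally, conditioning on $X_j$ shows that $\operatorname{var}(R_j\mid\tau)\ge(G\,\mathbb E_\tau\hat w_j)^2\sigma_j^2\ge c$ for $\tau\in I_{C_0}$. ∎

**Proof of Lemma 3.** By Lemma 1 and (A2), the variable $\beta_j(\tau)R_k$ has mean $O(\lambda/n)$ and second moment at most $\lambda/(n\rho)$. It is bounded by $\lambda n^{-1/2}\rho^{-3/2}$. By Bernstein's inequality and a union bound, with probability tending to one,

$$\max_{k\in\mathcal C}\Big|\sum_i\beta_j(\tau_i)R_{ik}\Big|\le\lambda\big(1+\rho^{-1/2}+n^{-1/2}\rho^{-3/2}\big).$$

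The same bound holds for the average over any $A$. We have $\lambda\rho^{-1/2}\le\lambda^2+1/\rho$ and $\lambda/\sqrt{n\rho}\to0$. So, after increasing the exponent in $\lambda$, the bound is $O(\lambda+1/\rho)$. Next,

$$\max_A\sum_i\beta_j(\tau_i)^2R_{iA}^2\le\frac C\rho\sum_i\beta_j(\tau_i)^2=O_P(\lambda/\rho).$$

Condition (ii) of Theorem 1 gives $(\lambda+1/\rho)^2=o(n/N)$, which completes the proof. ∎

**Proof of Theorem 2.** On $\{\tau\in I_K\}$ we have $\Gamma\le C_K/\rho=o(\sqrt{n\Psi})$. By (iii), Proposition 1 applies to $T_n$.

Fix $q\ge q_0$, and let $\tau^\circ$ be the point of $[c_*/q,c_*q]$ nearest to $\tau$. Define

$$U_k^\circ=G(t)\,w(\tau^\circ\alpha_k)(X_k-\theta_k),\qquad W^\circ=U_j^\circ U_A^\circ,\qquad\widetilde W=R_jR_A .$$

The ratio $w(y)^2/w(x)^2$ is at most $x/y$ for $x\ge y$, and at most $e^y$ for $x\le y$. As $c_*/q\le1\le c_*q$, this gives $\mathbb E_\tau(U_k^\circ)^2\le3+\tau$. Lemma 1 gives $\mathbb E_\tau R_k^2\le C(1+\tau)$.

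Put $\zeta=s/N+1/(N\rho)+\lambda/(n\rho)$. Condition (i) implies $n\rho\Psi\ge n^{\epsilon/2}$. Together with (ii), this shows that $\zeta=o(\Psi)$.

*Comparison of $\widetilde W$ and $W^\circ$.* The estimate $\hat\tau$ is a $(C/\rho)$-Lipschitz function of the mean of the $Y_l$ over the weight anchors. This function takes the value $\tau^\circ/c_*$ at the mean of the numbers $e^{-\tau\hat\alpha_l/c_*}$. For $\tau\in I_K$, the two means differ in mean square by at most $C_K(\rho/N+\rho^2\delta^2)$. Since $|w'|\le C\rho^{-3/2}$ on $[c\rho,C\rho]$,

$$\mathbb E_\tau\{\hat w_k-w(\tau^\circ\alpha_k)\}^2\le C_K\zeta/\rho .$$

With Lemma 1(iii), this gives $\mathbb E_\tau(R_k-U_k^\circ)^2\le C_K\zeta$ on $I_K$. By Jensen's inequality, all these second-moment bounds pass to averages over $A$.

The pairs $(R_j,U_j^\circ)$ and $(R_A,U_A^\circ)$ are independent given $\tau$. Writing $e_K=\mathbb E[(1+\tau)^2\mathbb I\{\tau\notin I_K\}]$, we obtain

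$$\mathbb E(\widetilde W-W^\circ)^2\le C_K\zeta+Ce_K,$$

where $C$ does not depend on $K$. Let $n\to\infty$ and then $K\to\infty$. By (iii), the left side is $o(\Psi)$.

*Comparison of $W^\circ$ and $W$.* If $q\ge\max(5C_0K,2e^K)$, then on $I_K$ we have $\tau^\circ=\tau$, and $G\ge1-3/q$ in both halves. Therefore

$$\mathbb E(W^\circ-W)^2\le(6/q)^2\Psi+20e_K .$$

It follows that $\lim_{q\to\infty}\limsup_n\mathbb E(\widetilde W-W)^2/\Psi=0$.

*Conclusion.* Lemma 1(ii) and conditional independence give $n|\mathbb E\widetilde W|\le\lambda=o(\sqrt{n\Psi})$. Set $\widetilde W_i=0$ for the pilot rows, whose contribution is negligible because $n_0/n\to0$. Then both

$$\frac{\sum_{i\le n}(\widetilde W_i-W_i)}{\sqrt{n\Psi}}\qquad\text{and}\qquad\frac{\sum_{i\le n}(\widetilde W_i-W_i)^2}{n\Psi}$$

tend to zero in probability as $n\to\infty$ and then $q\to\infty$. The first controls the difference between the numerators of $\widetilde T_n$ and $T_n$. By the triangle inequality, the second controls the difference between the denominators. Proposition 1 completes the proof. ∎

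**Proof of Theorem 3.** For any law of $\tau$ on $[1,2]$, we have $|W|\le C/\rho=o(\sqrt n)$. By Proposition 1, $T_n=n^{-1/2}\sum W_i+o_P(1)\Rightarrow\mathcal N(0,1)$.

Let $P$ be the model with $\tau$ uniform. We may suppose that $T_n^*-T_n\to0$ in probability under $P$, since otherwise there is nothing to prove.

*Case (a).* For each row, draw an independent copy $\tau_i'$ from the conditional law of $\tau_i$ given $X_i$. Compute $W_i'$ from $(X_i,\tau_i')$, which has the same law as $(X_i,\tau_i)$. Since $T_n^*$ is unchanged, $n^{-1/2}\sum(W_i-W_i')\to0$ in probability.

Consider the event that $X_j=X_k=1$ and all other coordinates vanish. As $d\rho$ is bounded, its conditional probability lies between $c\rho^2$ and $C\rho^2$ for every $\tau\in[1,2]$. On this event, the conditional density of $\tau$ is therefore bounded above and below. Also on this event,

$$W=\{(e^{\tau\alpha_j}-1)(e^{\tau\alpha_k}-1)\}^{-1/2},$$

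whose derivative in $\tau$ is at most $-c/\rho$. Hence $\operatorname{var}(W-W')\ge c$. The variables $W_i-W_i'$ are centered and bounded by $o(\sqrt n)$, so Lindeberg's theorem gives a contradiction.

*Case (b).* By applying (a) along a subsequence, we may assume $d\rho\ge1$. The $p=2^d$ numbers $\alpha(S)$ are then separated by at least $(\log n)^{-3}$.

Let $\chi(x)=\{4(x-1)(2-x)\}^p$ on $[1,2]$. Writing $\partial$ for differentiation, define

$$h_S=\frac{\prod_{S'\ne S}(\partial-\alpha(S'))\,\chi}{\prod_{S'\ne S}(\alpha(S)-\alpha(S'))\ \int_1^2\chi(x)e^{-x\alpha(S)}\,dx}.$$

Since $\chi$ vanishes to order $p$ at both endpoints, integration by parts gives $\int h_S(x)e^{-x\alpha(S')}dx=\mathbb I\{S=S'\}$. We have $\int\chi\ge1/(2p+1)$ and $p\le(\log n)^{0.7}$. Markov's polynomial inequality therefore yields

$$\|h_S\|_\infty\le(2p+1)e^{2d}\{(8p^2+d)\log^3n\}^p=n^{o(1)}.$$

Put $\vartheta=1/(\rho\sqrt n)$. Let $Q$ be the law of $(X,\tau)$ with density $1+\vartheta(X_j-\theta_j)(X_k-\theta_k)$ relative to $P$. This density has second moment $1+O(1/n)$, so $Q^n$ is contiguous to $P^n$.

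Under $Q$, the variable $W$ has mean $\psi_n=\vartheta\,\mathbb E\sigma_j\sigma_k\asymp n^{-1/2}$ and second moment $1+o(1)$. By Lindeberg's theorem, $T_n-\sqrt n\psi_n\Rightarrow\mathcal N(0,1)$ under $Q$. By contiguity, the same holds for $T_n^*$.

Now set

$$\pi_n=1+\sum_S(\mathbb E_QY_S-\mathbb E_PY_S)\,h_S .$$

The coefficients are at most $\vartheta$ in absolute value, and the one for $S=\emptyset$ is zero. So $\pi_n$ integrates to one and converges uniformly to $1$. The null model with $\tau\sim\pi_n$ has the same moments $\mathbb EY_S$ as $Q$, and hence the same law of $X$. In that model $T_n^*-\sqrt n\psi_n\Rightarrow\mathcal N(0,1)$, while $T_n\Rightarrow\mathcal N(0,1)$. Since $\sqrt n\psi_n$ is bounded away from zero, $T_n^*-T_n$ cannot tend to zero in probability. ∎
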